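\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\CN}{C_{\mathrm N}}
\newcommand{\CD}{C_{\mathrm D}}

\title{The Removal Step of Dynamic-Threshold Algorithms in Random Order: A Sharp Limit on the Speed-Up over Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The removal step of Condat's algorithm, and of its weighted extension DTA, updates the threshold after every deletion. Newton's method updates it once per pass. We bound what the immediate updates can save, instance by instance, when the data are stored in random order. Suppose that Newton's method examines $C$ elements when started from an active set of size $m$ and weight ratio $\xi$. Then every scanning rule that does not use the data of the elements it retains examines, in expectation, at least
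\[
\max\Bigl\{\frac{C-3m}{4},\ \frac{C}{\Lambda}-\frac32\,m\,(2+\ln\xi)\Bigr\},
\qquad \Lambda=\sec1+\tan1=3.408\ldots,
\]
elements from the same start. The same asymptotic constants hold for DTA with a single shuffle of its $n$ inputs, provided Newton's method is started from the set left by DTA's first scan. We construct instances with polynomially bounded weight ratio on which the speed-up is arbitrarily close to $\Lambda$. Hence $\Lambda$ is the exact supremum of the asymptotic speed-up when Newton's expected cost grows faster than $n(1+\ln\xi)$. If that cost is only assumed to be superlinear, the supremum lies between $\Lambda$ and $4$.
\end{abstract}

\noindent\textbf{Keywords:} Quadratic knapsack problem; Dynamic-threshold algorithms; Newton's method; Lower bounds; Random order

\section{Introduction}

This paper concerns the continuous quadratic knapsack problem
\begin{equation}\label{P}
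\min_{x\in\mathbb R^n}\ \sum_{i=1}^n w_ix_i^2
\quad\text{s.t.}\quad \sum_{i=1}^n w_ix_i=c,\quad x\le b, \tag{P}
\end{equation}
with positive weights $w_i$ and $D:=\sum_i w_ib_i-c>0$. Its solution has the form $x_i=\min\{\tau^*,b_i\}$, so the task is to compute the threshold $\tau^*$.

\subsection{Applications}

With unit weights, the substitution $z=b-x$ turns \eqref{P} into the projection of $b$ onto the simplex $\{z\ge0:\sum_i z_i=D\}$. General weights cover minimum variance allocation with zero lower bounds and the continuous relaxation of sensor placement \cite[Theorems 2 and 3]{LXY}.

\subsection{Related Work}

Median search solves \eqref{P} in linear time \cite{Brucker}, but simpler active-set methods tend to be faster in practice. Michelot's method \cite{Michelot} and variable fixing \cite{Kiwiel} compute a threshold from the active set, delete every element at or below it, and repeat. On \eqref{P} this is Newton's method for the threshold equation \cite{CMS}.

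Condat \cite{Condat} made two changes for unit weights. A first scan, with additions and resets, selects the initial active set. A removal step then updates the threshold after each deletion, in the manner of Gauss--Seidel. Dai and Chen \cite{DC} studied the average cost of these methods on independent uniform data and parallelized them.

Liu, Xie and Yang \cite{LXY} extended Condat's method to \eqref{P}, obtaining the dynamic-threshold algorithm DTA and its no-reset variant NDTA. They proved quadratic lower bounds for particular inputs in particular orders. They also showed that a long removal step with bounded weight ratio, few deletions per pass and strictly increasing thresholds requires extremely close input values. In one of their experiments DTA needs three passes where Newton's method needs six. On the other hand, Secchin and Silva \cite{SS} follow Condat's first scan by ordinary Newton steps, and report that this hybrid generally outperforms Condat's own code.

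To our knowledge, no earlier result bounds the cost of the removal step from below in terms of the cost of Newton's method on the same instance. No constant-factor bound can hold in every order, since sorted data are finished in two passes. For data in random order, two questions arise.
\begin{itemize}
\item Can immediate updates save more than a constant factor on some instance, possibly with a better scanning rule?
\item If they cannot, what is the largest factor?
\end{itemize}

\subsection{Our Contributions}

We work in exact arithmetic and count examined elements. Throughout,
\[
\Lambda=\sec 1+\tan 1=\frac{1+\sin1}{\cos1}=3.408\ldots.
\]
\begin{itemize}
\item[(i)] We consider all \emph{blind} scanning rules for the removal step. They may be adaptive and randomized, but may not use the value or weight of an element they have retained. On every randomly arranged active set of size $m$ and weight ratio $\xi$, such a rule has expected cost at least $1/4$ of Newton's cost minus $O(m)$. Its expected cost is also at least $1/\Lambda$ of Newton's cost minus $O(m(1+\ln\xi))$ (Theorem~\ref{thm:blind}).

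\item[(ii)] We obtain the same asymptotic constants for DTA and NDTA when the input is shuffled once and then always scanned in that order. Here Newton's method starts from the set produced by the first scan (Theorem~\ref{thm:dta}). In particular, on every instance the expected cost of DTA is within an absolute constant factor of the cost of its first scan followed by Newton's method.

\item[(iii)] For each $L\ge3$ we construct instances with weight ratio $n^{3L}$ and quadratic Newton cost on which the expected removal cost of DTA is at most $1/\Lambda+2/L+o(1)$ times Newton's (Theorem~\ref{thm:sharp}). So $\Lambda$ cannot be replaced by a smaller constant in (i) or (ii). We do not claim that it is attained for equal weights.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:basic} collects facts about active sets and Newton's method. Section~\ref{sec:dta} recalls DTA and introduces blind rules. Section~\ref{sec:analysis} proves the lower bounds and gives the matching instances. Section~\ref{sec:end} lists open questions.

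\section{Basic Properties of Problem (P)}\label{sec:basic}

Write $\N=\{1,\dots,n\}$ and $w(S)=\sum_{i\in S}w_i$. The optimal threshold $\tau^*$ is the unique zero of
\[
h(\tau)=\sum_{i\in\N}w_i(b_i-\tau)_+-D;
\]
see \cite[Theorem 1]{LXY}. Let $S^*=\{i:b_i>\tau^*\}$. For nonempty $S\subseteq\N$, define $\tau(S)$ by $\sum_{i\in S}w_i(b_i-\tau(S))=D$. For every real $\theta$,
\begin{equation}\label{eq:sign}
w(S)\bigl(\tau(S)-\theta\bigr)=\sum_{i\in S}w_i(b_i-\theta)-D .
\end{equation}
Taking $\theta=\tau^*$ gives $\tau(S)\le\tau^*=\tau(S^*)$. We call $S$ \emph{admissible} if it contains every $i$ with $b_i>\tau(S)$.

\begin{lemma}\label{lem:adm}
Let $S$ be admissible.
\begin{itemize}
\item[(a)] We have $S^*\subseteq S$, with equality if and only if $b_i>\tau(S)$ for all $i\in S$.
\item[(b)] If $i\in S$ and $b_i\le\tau(S)$, then $\tau(S\setminus\{i\})\ge\tau(S)$ and $S\setminus\{i\}$ is admissible.
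\item[(c)] If $S\subseteq S'$, then $\tau(S')\le\tau(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
The inclusion in (a) follows from $\tau(S)\le\tau^*$. If all elements of $S$ exceed $\tau(S)$, then $h(\tau(S))=0$ and $S=S^*$. The converse follows from $\tau(S^*)=\tau^*$. For (b) and (c), apply \eqref{eq:sign} with $\theta=\tau(S)$ to the new set. In (b) a nonpositive term is dropped, and in (c) nonpositive terms are added.
\end{proof}

\emph{Newton's method} from an admissible set $S$ generates the admissible sets
\[
A_1=S,\qquad A_{t+1}=\{i\in A_t:b_i>\tau_t\},\qquad\text{where }\tau_t=\tau(A_t).
\]
We call $B_t=A_t\setminus A_{t+1}$ the $t$th \emph{block}. Let $T$ be the number of nonempty blocks, so that $A_{T+1}=S^*$. Put
\[
m_t=|A_t|,\qquad W_t=w(A_t),\qquad p_t=\frac{w(B_t)}{W_t},\qquad h_t=h(\tau_t).
\]
Including its final pass, the method examines
\[
\CN(S)=\sum_{t=1}^{T+1}m_t
\]
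elements. The contraction in the next lemma is Radzik's inequality for the discrete Newton method \cite{Radzik}. A similar inequality underlies \cite[Theorem 8]{LXY}.

\begin{lemma}\label{lem:newton}
Let $m=|S|$ and $\xi=\max_{i\in S}w_i/\min_{i\in S}w_i$. For $1\le t\le T$,
\[
h_t=\sum_{i\in B_t}w_i(\tau_t-b_i)=W_{t+1}(\tau_{t+1}-\tau_t).
\]
For $t<T$ we have $h_t>0$ and $h_{t+1}\le p_{t+1}h_t$. Moreover, $\sum_{t=1}^T m_tp_t\le m(1+\ln\xi)$.
\end{lemma}

\begin{proof}
By admissibility, $h_t=\sum_{i\in A_{t+1}}w_i(b_i-\tau_t)-D$. The two identities follow from \eqref{eq:sign} with $\theta=\tau_t$, applied to $A_t$ and to $A_{t+1}$. For $t<T$, the block $B_{t+1}$ is nonempty and its values lie in $(\tau_t,\tau_{t+1}]$. Hence $h_t>0$ and $h_{t+1}\le w(B_{t+1})(\tau_{t+1}-\tau_t)=p_{t+1}h_t$.

Let $w_{\min}$ and $w_{\max}$ be the extreme weights in $S$. For $0<x\le W_t$ we have $m_t/W_t\le\min\{m/x,1/w_{\min}\}$. Therefore
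\[
\sum_t m_tp_t=\sum_t\frac{m_t}{W_t}(W_t-W_{t+1})
\le\int_0^{mw_{\max}}\min\Bigl\{\frac mx,\frac1{w_{\min}}\Bigr\}\,dx=m(1+\ln\xi).\qedhere
\]
\end{proof}

\section{Dynamic-Threshold Algorithms and Blind Rules}\label{sec:dta}

We recall the two parts of DTA from \cite{LXY}. Let $\rho_i=b_i-D/w_i$.

\smallskip\noindent\textbf{First scan.}
Start with $S=\{1\}$ and read $i=2,\dots,n$. Skip $i$ if $b_i\le\tau(S)$. Otherwise add $i$ to $S$ if $\tau(S\cup\{i\})>\rho_i$. If that test fails, \emph{reset}: move $S$ to a buffer and continue with $S=\{i\}$. Afterwards read the buffer once, adding each $j$ with $b_j>\tau(S)$. NDTA is the variant that adds instead of resetting.

The first scan examines at most $2n$ elements. We denote its output by $S_0$. This set is admissible, because the threshold never decreases and every omitted element was at some time at or below it.

\smallskip\noindent\textbf{Removal step.}
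Go through the active set $S$. Whenever $b_i\le\tau(S)$, delete $i$ and update the threshold at once. Repeat until a pass deletes nothing. We take every pass to follow the input order, and write $\CD(S)$ for the number of elements examined when the step starts from $S$.

\smallskip
The following elementary comparison expresses the motivation for immediate updates.

\begin{theorem}\label{thm:mono}
Let $S\subseteq S'$ be admissible. In every input order,
\[
\CD(S)\le\CN(S),\qquad \CD(S)\le\CD(S'),\qquad \CN(S)\le\CN(S').
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm}(a), each method stops after its first pass that starts from $S^*$. Run the two processes being compared side by side, pass by pass. By Lemma~\ref{lem:adm}(b) and (c), as long as the left-hand active set is contained in the right-hand one, the left-hand threshold is at least as large. So a common element deleted on the right is also deleted on the left, and the inclusion persists. Every examination on the left is thus matched by one on the right.
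\end{proof}

We now allow other ways of scanning. Store the $m$ elements of an admissible set $S$ in $m$ cells, in a uniformly random arrangement. An \emph{examination} selects a nonempty cell and deletes its element $i$ if $b_i$ is at most the current threshold. Its \emph{outcome} is either ``retained'' or ``$i$ deleted''.

A rule for selecting cells is \emph{blind} if it sees the arrangement only through the outcomes of its earlier examinations. It may use independent random bits and may depend arbitrarily on the instance, so it knows all past thresholds. Its cost $X$ is the number of examinations made until the active set equals $S^*$. Cyclic scanning, alternating directions, reshuffling after each pass and independent sampling are all blind. Sorting and median search are not.

An element becomes deletable when the threshold reaches its value, and must then be found. The next lemma bounds these waiting times from below by independent variables, whatever the rule. Its proof is an adaptive version of the encoding of a permutation by its inversion table.

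\begin{lemma}\label{lem:wait}
Consider a blind rule with $X<\infty$ almost surely. Label the elements of $S$ so that $b_1\le\dots\le b_m$, and let $q=m-|S^*|$. For $i\le q$, let $a_i\ge0$ be the number of examinations after which the threshold is first at least $b_i$, and let $r_i$ be the step at which $i$ is deleted. On an extension of the probability space there are independent uniform variables $V_1,\dots,V_q$ on $[0,1]$ such that
\[
r_i\ge a_i+(m-i+1)V_i,\qquad i=1,\dots,q.
\]
\end{lemma}

\begin{proof}
Let $R_i$ be the number of distinct cells examined in steps $a_i+1,\dots,r_i$ whose element has label at least $i$. Then
\[
1\le R_i\le\min\{m-i+1,\ r_i-a_i\}.
\]
Fix the random bits. The run and the vector $(R_1,\dots,R_q)$ depend only on the \emph{placement} of the labels $1,\dots,q$ in the cells. There are $m(m-1)\cdots(m-q+1)$ equally likely placements, and equally many integer vectors with $1\le R_i\le m-i+1$. We show that different placements give different vectors.

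A complete run reveals its placement. Hence the runs for two different placements have a first step $s$ with different outcomes, and they examine the same cells up to and including that step. Let $i$ be the smallest label deleted at step $s$ in either run, say in the first. Then $a_i<s$ is the same in both runs.

In the second run, the cell examined at step $s$ holds a label greater than $i$. Indeed, a label at most $i$ would be deleted, contradicting either the minimality of $i$ or the difference of the outcomes.

During steps $a_i+1,\dots,s$, an examined cell holds a label below $i$ exactly when the examination deletes such a label. These deletions are the same in both runs. So both runs examine the same number of distinct cells with labels at least $i$ during these steps. In the first run this number is $R_i$. In the second run the cell of $i$ is not among them, so $R_i$ is larger.

The map from placements to vectors is therefore a bijection. Consequently the $R_i$ are independent, and $R_i$ is uniform on $\{1,\dots,m-i+1\}$. Set $V_i=(R_i-U_i)/(m-i+1)$, where the $U_i$ are fresh independent uniform variables on $[0,1]$.
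\end{proof}

\section{Analysis of the Removal Mechanism}\label{sec:analysis}

The lower bounds rest on one observation. To advance past two consecutive Newton thresholds, a rule must find a substantial part of the corresponding blocks, and these cannot have been deleted in advance.

\subsection{An Alternating Recursion}

The constant $\Lambda$ comes from the recursion below. Its increments satisfy the Lindley-type equation that describes a picker alternating between two carousels \cite{PPF,VAW}. We claim no novelty for its growth rate, and include a proof of the estimates we need.

\begin{lemma}\label{lem:lindley}
Let $V_1,V_2,\dots$ be independent and uniform on $[0,1]$.
\begin{itemize}
\item[(a)] If $y_1=y_2=0$ and $y_{t+2}=\max\{y_{t+1},\,y_t+V_t\}$, then $(t-2)/\Lambda\le\E y_t\le(t-1)/\Lambda$ for all $t\ge1$.
\item[(b)] Let $\mu_1\ge\dots\ge\mu_{T-1}>0$. If $z_1=z_2=0$ and $z_{t+2}=\max\{z_{t+1},\,z_t+\mu_tV_t\}$ for $t\le T-2$, then $\E z_T\ge\Lambda^{-1}\sum_{t=2}^{T-1}\mu_t$.
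\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\varphi(x)=1-\cos x+\Lambda^{-1}\sin x$. We have $\sin1+\Lambda^{-1}\cos1=1$ and $\cos1-\Lambda^{-1}\sin1=\Lambda^{-1}$. With the addition formulas, these give
\[
\int_0^{1-x}\varphi(v)\,dv=\varphi(x)-x+\Lambda^{-1},\qquad 0\le x\le1 .
\]
On $[0,1]$ the derivative $\varphi'$ increases from $\Lambda^{-1}$ to $1$, so $0\le\varphi(x)\le x$.

The increments $\delta_t=y_{t+1}-y_t\in[0,1]$ satisfy $\delta_1=0$ and $\delta_{t+1}=(V_t-\delta_t)_+$. Put $\Phi_t=y_t+\varphi(\delta_t)$. Then
\[
\E[\Phi_{t+1}\mid V_1,\dots,V_{t-1}]=y_t+\delta_t+\int_0^{1-\delta_t}\varphi(v)\,dv=\Phi_t+\Lambda^{-1}.
\]
Thus $\E\Phi_t=(t-1)/\Lambda$. The claim follows from $y_t\le\Phi_t\le y_{t+1}$.

(b) Define $v_1=0$ and $v_{t+1}=v_t+(z_{t+1}-z_t)/\mu_t$. This sequence is nondecreasing, $v_2=0$, and $v_{t+2}-v_t\ge(z_{t+2}-z_t)/\mu_t\ge V_t$. Hence $v_t\ge y_t$. With $\mu_T=0$, summation by parts gives
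\[
\E z_T=\sum_{t=1}^{T-1}(\mu_t-\mu_{t+1})\,\E v_{t+1}
\ge\frac1\Lambda\sum_{t=1}^{T-1}(\mu_t-\mu_{t+1})(t-1)=\frac1\Lambda\sum_{t=2}^{T-1}\mu_t.\qedhere
\]
\end{proof}

\subsection{A Lower Bound for Every Blind Rule}

\begin{theorem}\label{thm:blind}
Let $S$ be an admissible set of size $m$ and weight ratio $\xi$, stored in a uniformly random arrangement. The cost $X$ of any blind rule satisfies
\begin{equation}\label{eq:main}
\E X\ge\max\Bigl\{\frac{\CN(S)-3m}4,\ \frac{\CN(S)}\Lambda-\frac32\,m\,(2+\ln\xi)\Bigr\}.
\end{equation}
Moreover, if $X$ is almost surely finite, then $X\ge Y$ for a random variable $Y$ whose mean also satisfies \eqref{eq:main}. This $Y$ is a function of $T$ independent random vectors, one per block, and changing the $t$th vector changes $Y$ by at most $m_t$.
\end{theorem}

\begin{proof}
We may assume that $X$ is almost surely finite. If $T\le2$, then $\CN(S)\le3m$ and $Y=0$ suffices. Let $T\ge3$, and take the variables $V_i$ from Lemma~\ref{lem:wait}.

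\smallskip\noindent\emph{Step 1: a recursion for the passage times.}
Set $u_1=0$. For $2\le t\le T$, let $u_t$ be the number of examinations after which the threshold first exceeds $\tau_{t-1}$. Since $B_T$ must be deleted, $u_1\le\dots\le u_T\le X$.

Fix $t\le T-2$. For $i\in B_t\cup B_{t+1}$ we have $a_i\ge u_t$ and $m-i+1\ge m_{t+2}$. Hence
\begin{equation}\label{eq:ri}
r_i\ge u_t+m_{t+2}V_i .
\end{equation}
For these $i$ put $\sigma_i=w_i(\tau_{t+1}-b_i)\ge0$. By Lemma~\ref{lem:newton},
\begin{equation}\label{eq:mass}
\sum_{i\in B_{t+1}}\sigma_i=h_{t+1}>0,\qquad
\sum_{i\in B_t}\sigma_i\ge h_t\ge\frac{h_{t+1}}{p_{t+1}}\ge h_{t+1}.
\end{equation}

Let $S'$ be the active set after $u_{t+2}$ examinations. Since $\tau(S')>\tau_{t+1}$, we have $\sum_{i\in S'}w_i(b_i-\tau_{t+1})>D$. The positive terms of this sum total at most $D+h_{t+1}$. Therefore
\begin{equation}\label{eq:debt}
\sum_{i\in S'\cap(B_t\cup B_{t+1})}\sigma_i<h_{t+1}.
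\end{equation}
Define
\[
Q_t=\min\Bigl\{v\in[0,1]:\sum_{i\in B_t\cup B_{t+1},\ V_i>v}\sigma_i<h_{t+1}\Bigr\}.
\]
By \eqref{eq:ri}, every $i\in B_t\cup B_{t+1}$ with $V_i>(u_{t+2}-u_t)/m_{t+2}$ belongs to $S'$. So \eqref{eq:debt} gives
\[
u_{t+2}\ge\max\{u_{t+1},\ u_t+m_{t+2}Q_t\}.
\]
Unrolling this recursion yields
\begin{equation}\label{eq:Y}
X\ge u_T\ge Y:=\max_I\sum_{t\in I}m_{t+2}Q_t,
\end{equation}
where $I$ ranges over the subsets of $\{1,\dots,T-2\}$ without two consecutive members.

The vector $(V_i)_{i\in B_t}$ affects only $Q_{t-1}$ and $Q_t$, and each $I$ uses at most one of them. Changing this vector thus changes $Y$ by at most $m_{t+1}\le m_t$.

\smallskip\noindent\emph{Step 2: the constant $4$.}
Define $Q_t'$ like $Q_t$, with each $V_i$ replaced by $1-V_i$. It has the same distribution as $Q_t$. If $Q_t+Q_t'<1$, then every $i\in B_t\cup B_{t+1}$ satisfies $V_i>Q_t$ or $1-V_i>Q_t'$. The $\sigma_i$ would then total less than $2h_{t+1}$, contrary to \eqref{eq:mass}. Hence $\E Q_t\ge1/2$. Averaging the sets of even and of odd indices in \eqref{eq:Y} gives
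\[
\E Y\ge\frac14\sum_{t=3}^{T}m_t\ge\frac{\CN(S)-3m}4 .
\]

\smallskip\noindent\emph{Step 3: the constant $\Lambda$.}
Define $\widetilde Q_t$ like $Q_t$, with the sum restricted to $B_t$. Then $\widetilde Q_t\le Q_t$, and the $\widetilde Q_t$ are independent. We claim that
\begin{equation}\label{eq:dom}
\Prob(\widetilde Q_t>v)\ge1-v\qquad\text{for }0\le v\le1-3p_{t+1}.
\end{equation}
Put $\eta=1-v$, $\pi_i=\sigma_i/\sum_{j\in B_t}\sigma_j$ and $\alpha=h_{t+1}/\sum_{j\in B_t}\sigma_j$. By \eqref{eq:mass}, $\alpha\le p_{t+1}\le\eta/3$. The event in \eqref{eq:dom} is $\{Z\ge\alpha\}$, where $Z=\sum_{i\in B_t}\pi_i\mathbf 1\{V_i>v\}$.

If some $\pi_i\ge\alpha$, this event contains $\{V_i>v\}$, which has probability $\eta$. Otherwise $Z$ has mean $\eta$ and variance at most $\alpha\eta(1-\eta)$. Chebyshev's inequality then gives
\[
\Prob(Z<\alpha)\le\frac{\alpha\eta(1-\eta)}{(\eta-\alpha)^2}\le\frac34(1-\eta).
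\]
This proves \eqref{eq:dom}.

Let $\widetilde V_t$ be independent uniform variables on $[0,1]$. By \eqref{eq:dom}, $\widetilde Q_t$ stochastically dominates $\min\{\widetilde V_t,(1-3p_{t+1})_+\}$. The truncation lowers the mean of $\widetilde V_t$ by $\frac12\min\{3p_{t+1},1\}^2\le\frac32p_{t+1}$. The maximum in \eqref{eq:Y} is nondecreasing and $m_{t+2}$-Lipschitz in $Q_t$. Hence
\[
\E Y\ge\E\max_I\sum_{t\in I}m_{t+2}\widetilde V_t-\frac32\sum_{t=1}^{T-2}m_{t+2}\,p_{t+1}.
\]
The maximum on the right equals $z_T$ in Lemma~\ref{lem:lindley}(b), with $\mu_t=m_{t+2}$. That lemma and Lemma~\ref{lem:newton} give
\[
\E Y\ge\frac{\CN(S)-3m}\Lambda-\frac32\,m\,(1+\ln\xi).
\]
Since $3/\Lambda<3/2$, the second bound in \eqref{eq:main} follows.
\end{proof}

\subsection{A Lower Bound for DTA with a Single Shuffle}

Theorem~\ref{thm:blind} applies directly if $S_0$ is reshuffled before the removal step. With a single shuffle of the input, the order of $S_0$ is biased by the first scan. The next theorem shows that this bias does not affect the asymptotic constants.

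We use McDiarmid's inequality \cite{McD}. If $Y$ is a function of independent random elements, and changing the $t$th one changes $Y$ by at most $c_t$, then
\[
\Prob(\E Y-Y\ge x)\le\exp\Bigl(-2x^2\Big/\sum_tc_t^2\Bigr)\qquad\text{for }x>0.
\]

\begin{theorem}\label{thm:dta}
Fix an instance of \eqref{P} with weight ratio $\xi$, and put its elements in uniformly random order. Let $S_0$ be any admissible set, which may depend on the order; for example, the output of the first scan of DTA or NDTA. For $0<\varepsilon\le1/4$,
\begin{align*}
\E\CD(S_0)&\ge\Bigl(\frac14-\varepsilon\Bigr)\E\CN(S_0)-\frac n{\varepsilon^3},\\
\E\CD(S_0)&\ge\Bigl(\frac1\Lambda-\varepsilon\Bigr)\E\CN(S_0)-\frac n{\varepsilon^3}-\frac32\,n\ln\xi .
\end{align*}
\end{theorem}

\begin{proof}
Let $(\gamma,K)$ be either $(1/4,\,3n/4)$ or $(1/\Lambda,\,\frac32n(2+\ln\xi))$. Let $A_1=\N,\dots,A_{T+1}=S^*$ be the Newton sets starting from $\N$, and put $N_j=\CN(A_j)$. These objects do not depend on the order.

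For each integer $0\le k\le N_1/n$, let $j(k)$ be the largest $j$ with $N_j\ge kn$. Then $kn\le N_{j(k)}\le(k+1)n$. The order induced on $A_{j(k)}$ is uniform, and cyclic scanning is blind. Theorem~\ref{thm:blind} therefore provides $Y_k$ with
\[
\CD(A_{j(k)})\ge Y_k,\qquad \E Y_k\ge\gamma kn-K,\qquad \sum_tc_t^2\le nN_{j(k)}\le(k+1)n^2 .
\]
Put $Z=\sum_k(\E Y_k-Y_k-\varepsilon kn)_+$. By McDiarmid's inequality, the term $k=0$ has mean at most $n$. A term with $k\ge1$ has mean at most
\[
\int_{\varepsilon kn}^\infty e^{-x^2/(kn^2)}\,dx\le\frac n{2\varepsilon}\,e^{-\varepsilon^2k}.
\]
Thus $\E Z\le n+n/(2\varepsilon^3)$. Simultaneously for all $k$,
\begin{equation}\label{eq:allk}
\CD(A_{j(k)})\ge(\gamma-\varepsilon)kn-K-Z .
\end{equation}

Let $J$ be the smallest index with $A_J\subseteq S_0$. We claim that $\CN(S_0)\le N_J+2n$. For $J\le2$ this follows from $\CN(S_0)\le N_1$. For $J\ge3$, some element of $A_{J-1}=\{i:b_i>\tau_{J-2}\}$ lies outside $S_0$. Admissibility gives $\tau(S_0)>\tau_{J-2}$, so one Newton pass from $S_0$ leads to a subset of $A_{J-1}$. By Theorem~\ref{thm:mono}, $\CN(S_0)\le n+N_{J-1}\le N_J+2n$.

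Now take $k=\lfloor N_J/n\rfloor$. Then $A_{j(k)}\subseteq A_J\subseteq S_0$ and $\CN(S_0)\le(k+3)n$. Theorem~\ref{thm:mono}, inequality \eqref{eq:allk} and $3\gamma<1$ give
\[
\CD(S_0)\ge(\gamma-\varepsilon)\CN(S_0)-n-K-Z .
\]
Take expectations and use $5n\le n/(2\varepsilon^3)$.
\end{proof}

\begin{corollary}\label{cor:order}
On every instance in uniformly random order, DTA examines $\Theta(n+\E\CN(S_0))$ elements in expectation, with absolute implied constants. The same holds for NDTA with its own set $S_0$.
\end{corollary}

\begin{proof}
The first scan costs $\Theta(n)$. Apply Theorem~\ref{thm:mono} and the first bound of Theorem~\ref{thm:dta} with $\varepsilon=1/8$.
\end{proof}

\begin{remark}
The comparison has to begin after the first scan. In \cite[Corollary 1]{LXY}, the weights and $D$ equal $1$, one value equals $1$, and the others are at most $-1$. In every order, the first scan of DTA retains only the value $1$, so DTA takes linear time. In the order used there, NDTA retains all elements and has quadratic cost. Hence $\CN(\N)=\Theta(n^2)$ by Theorem~\ref{thm:mono}.
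\end{remark}

\subsection{Instances That Attain the Constant}

Each block in the following construction has one heavy element and many light ones. Deleting a single light element is enough to make the next block deletable, once the heavy elements of the earlier blocks are gone. A heavy element therefore delays the block after next, which reproduces the recursion of Lemma~\ref{lem:lindley}.

\begin{example}\label{ex}
Let $L\ge3$, let $T$ be a positive multiple of $L$, and put $n=(L+2)T$. Divide $\{1,\dots,T\}$ into groups of $L$ consecutive indices. If $t$ is the $j$th index of its group, set
\[
\lambda_t=n^{-3(L+1-j)},\qquad \omega_t=1+L\lambda_t\in(1,2].
\]
The set $B_t$ consists of one \emph{heavy} element of weight $1$ and $L$ \emph{light} elements of weight $\lambda_t$, all with value $-e_t$. The numbers $e_1>\dots>e_T=1$ are defined backwards by
\begin{equation}\label{eq:ex}
H_t=Te_t+\sum_{j>t}\omega_j(e_t-e_j),\qquad
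d_t:=e_t-e_{t+1}=\frac{H_{t+1}}{\omega_t-\lambda_t/2}\quad(t<T).
\end{equation}
The remaining $T$ elements are \emph{anchors}, with weight $1$ and value $\beta=2ne_1$. Choose $c$ so that $D=T\beta$. Then $\tau^*=0$, the set $S^*$ consists of the anchors, and $\xi=n^{3L}$.
\end{example}

\begin{theorem}\label{thm:sharp}
For Example~\ref{ex} in uniformly random order,
\[
\CN(\N)=\frac{(L+3)T(T+1)}2,\qquad
\E\CD(\N)\le\Bigl(\frac1\Lambda+\frac2L\Bigr)\CN(\N)+Ln .
\]
Let $S_0$ be the output of the first scan of DTA or NDTA. For fixed $L$ and $T\to\infty$,
\[
\E\CN(S_0)=(1-o(1))\,\CN(\N),\qquad
\E\CD(S_0)\le\Bigl(\frac1\Lambda+\frac2L+o(1)\Bigr)\E\CN(S_0).
\]
\end{theorem}

\begin{proof}
Let $A_t$ consist of the anchors and $B_t,\dots,B_T$. Note that $H_t=h(-e_t)$. For $t<T$, \eqref{eq:ex} gives
\[
H_t=H_{t+1}+w(A_{t+1})d_t=\bigl(w(A_t)-\lambda_t/2\bigr)d_t,
\]
so $Td_t\le H_t\le nd_t$. Since $1\le\omega_{t-1}-\lambda_{t-1}/2\le2$, it follows that
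\begin{equation}\label{eq:gaps}
\tfrac T2\,d_t\le d_{t-1}\le n\,d_t,\qquad 2\le t<T .
\end{equation}
For $t<T$ and $S\supseteq A_{t+1}$, equation \eqref{eq:sign} shows that $\tau(S)\ge-e_{t+1}$ if and only if
\begin{equation}\label{eq:unlock}
\sum_{j\le t}w(S\cap B_j)\,(e_j-e_{t+1})\le(\omega_t-\lambda_t/2)\,d_t .
\end{equation}

\smallskip\noindent\emph{Step 1: Newton's method.}
We have $\tau(A_t)>-e_t$ because $H_t>0$. For $t<T$ and $S=A_t$, the left side of \eqref{eq:unlock} is $\omega_td_t$, so $\tau(A_t)<-e_{t+1}$. Thus Newton's method deletes exactly $B_t$ in pass $t$. It examines each element of $B_t$ exactly $t$ times and each anchor $T+1$ times. This gives the formula for $\CN(\N)$.

\smallskip\noindent\emph{Step 2: the removal step from $\N$.}
Generate the order by sorting independent uniform variables $U_i\in(0,1)$. Let the $k$th pass visit $i$ at time $k-1+U_i$. In this proof, $a_t$ denotes the first time at which the threshold is at least $-e_t$.

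The time $a_t$ depends only on the $U_i$ of earlier blocks. An element $i\in B_t$ is deleted at its next visit, at time $a_t+V_i$. Given the $U_i$ of earlier blocks, these $V_i$ are independent and uniform on $[0,1]$. Hence all the $V_i$ are independent and uniform. Let $V_t^*$ be the variable of the heavy element of $B_t$, and let $\nu_t=\min_{i\in B_t}V_i$. Then $\E\nu_t=1/(L+2)$.

Consider a group $s+1,\dots,s+L$. Let $z$ be the time of the last deletion from $B_1\cup\dots\cup B_s$, with $z=0$ if $s=0$. Then $a_{s+1}\le z$. We claim that for $s<t<s+L$,
\begin{equation}\label{eq:upper}
a_{t+1}\le\max\Bigl\{z,\ a_t+\nu_t,\ \max_{s<j<t}(a_j+V_j^*)\Bigr\}.
\end{equation}
Suppose not, and let $S$ be the active set at the time on the right. It contains $A_{t+1}$. The earlier groups are gone, as are the heavy elements of $B_{s+1},\dots,B_{t-1}$ and at least one element of $B_t$. For $s<t-r<t$ we have $\lambda_{t-r}=n^{-3r}\lambda_t$, and \eqref{eq:gaps} gives $e_{t-r}-e_{t+1}\le2n^rd_t$. So the left side of \eqref{eq:unlock} is at most
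\[
(\omega_t-\lambda_t)d_t+2L\lambda_td_t\sum_{r\ge1}n^{-2r}\le(\omega_t-\lambda_t/2)\,d_t,
\]
where we used $n^2\ge8L$. Hence $\tau(S)\ge-e_{t+1}$, a contradiction. This proves \eqref{eq:upper}.

Let $y_1=y_2=0$ and $y_{j+2}=\max\{y_{j+1},\,y_j+V^*_{s+j}\}$. Induction with \eqref{eq:upper} gives
\[
a_{s+j}\le z+y_j+\sum_{\ell=1}^{j-1}\nu_{s+\ell},\qquad 1\le j\le L .
\]
The whole group is deleted by time $a_{s+L}+1$. By Lemma~\ref{lem:lindley}(a), the expected time from $z$ until then is at most
\[
\frac{L-1}\Lambda+\frac{L-1}{L+2}+1\le\theta L,\qquad\text{where }\theta=\frac1\Lambda+\frac2L<1 .
\]
So the first $g$ groups are deleted by expected time $\theta Lg$. In expectation, an element of $B_t$ is therefore examined at most $\theta(t+L-1)+1\le\theta t+L$ times, and an anchor at most $\theta T+2$ times. Summing over all elements gives $\E\CD(\N)\le\theta\,\CN(\N)+Ln$.

\smallskip\noindent\emph{Step 3: the first scan.}
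Let $i_0$ be the heavy element of $B_1$. With probability $(T-1)/(T+1)$, the order has an anchor before $i_0$ and an anchor after it. Assume this event.

A set that misses an anchor has threshold at most $-\beta/n<-e_1$. So $i_0$ is not skipped, and NDTA adds it. For DTA, note that the anchors attain $\rho^*=\max_i\rho_i$, and that the threshold is at least $\rho_i$ once $i$ has been read. The threshold is thus at least $\rho^*$ when $i_0$ is read, and adding $i_0$ raises it strictly above $\rho^*$. No reset occurs then or later. In both algorithms, therefore, $i_0\in S_0$.

By \eqref{eq:ex} and \eqref{eq:gaps}, $H_3\le2d_2<d_1+d_2$. Hence
\[
\sum_{i\in S_0}w_i(b_i+e_3)-D\le H_3-(e_1-e_3)<0 .
\]
Thus $\tau(S_0)<-e_3$, and admissibility gives $S_0\supseteq A_3$. By Theorem~\ref{thm:mono},
\[
\frac{T-1}{T+1}\bigl(\CN(\N)-2n\bigr)\le\E\CN(S_0)\le\CN(\N),
\qquad \CD(S_0)\le\CD(\N).
\]
For fixed $L$ we have $\CN(\N)=\Theta(n^2)$, and the remaining claims follow from Step 2.
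\end{proof}

\begin{corollary}\label{cor:sharp}
For a sequence of instances of \eqref{P}, each in uniformly random order, define the speed-up of the removal step of DTA (or NDTA) as
\[
\limsup\ \frac{\E\CN(S_0)}{\E\CD(S_0)} .
\]
Its supremum over the sequences with $\E\CN(S_0)/(n(1+\ln\xi))\to\infty$ is exactly $\sec1+\tan1$. Its supremum over the sequences with $\E\CN(S_0)/n\to\infty$ lies in $[\sec1+\tan1,\,4]$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:dta} by letting $\varepsilon\to0$. For fixed $L$, Example~\ref{ex} has $\E\CN(S_0)=\Theta(n^2)$ and $\ln\xi=3L\ln n$, so it satisfies both conditions. Its speed-up is at least $(1/\Lambda+2/L)^{-1}$ by Theorem~\ref{thm:sharp}. Let $L\to\infty$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

In random order, updating the threshold after every deletion changes the expected cost of the removal step by at most a constant factor, up to a linear term. This holds on every instance and for every blind scanning rule. When Newton's expected cost dominates $n(1+\ln\xi)$, the best asymptotic factor is $\sec1+\tan1$, and the cyclic scan of DTA already comes arbitrarily close to it. Any unbounded advantage of DTA over Newton's method on shuffled data must therefore come from the first scan. Because of their additive terms, our bounds do not determine the constant on instances that Newton's method solves in linear time.

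Two questions remain open. First, Example~\ref{ex} uses a weight ratio that grows with $n$. For equal weights, which is the case of simplex projection, we know that the asymptotic speed-up in the superlinear regime is at most $\Lambda$, but we do not know its supremum. Second, we have not closed the gap between $\Lambda$ and $4$ for unrestricted weights.

\end{document}
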